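\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{An integral test for the regret to almost every action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how slowly the regret of an online learner can grow along the
path of a typical action, when the actions are divisible and the losses lie in
$[-1,1]$. The learner can keep the regret to almost every action eventually
below $\psi(t)\sqrt t$ if and only if
$\int^\infty \frac{\psi^2}{\ln\psi}\,e^{-\psi^2/2}\,\frac{dt}{t}<\infty$.
This differs from Kolmogorov's test, so Brownian motion is not the optimal
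adversary. For example, the boundary $\sqrt{t(2\ln\ln t+\gamma\ln\ln\ln t)}$
confines a random walk exactly when $\gamma>3$, but a learner can enforce it
exactly when $\gamma>4$. We also determine, up to constant factors, the min/max
fraction of actions whose regret crosses $a\sqrt t$ within a long finite horizon.
\end{abstract}

\section{Introduction}

In decision-theoretic online learning~\cite{FS} a learner repeatedly spreads its
weight over a set of actions, and an adversary then decides how well each action
does. We follow Freund~\cite{Freund} in letting the actions form a probability
space $(\Omega,\mu)$. The game is given in Figure~\ref{fig:game}. To reduce the
number of signs we use gains, which are negated losses.

\begin{figure}[ht]
\framebox{\begin{minipage}{6.2in}
For $t=1,2,\ldots$
\begin{enumerate}
\item The learner chooses a probability distribution $P_t$ on $\Omega$, as a
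function of $g_1,\ldots,g_{t-1}$.
\item The adversary chooses a measurable gain function $g_t:\Omega\to[-1,1]$.
\item The cumulative gain of action $\omega$ is $X_t(\omega)=\sum_{s\le t}g_s(\omega)$.
That of the learner is $M_t=\sum_{s\le t}\int g_s\,dP_s$.
\item The regret to $\omega$ is $R_t(\omega)=X_t(\omega)-M_t$.
\end{enumerate}
\end{minipage}}
\caption{The game.\label{fig:game}}
\end{figure}

Freund studies a version of this game in which the steps can be small and the
learner's average loss is restricted. He argues that Brownian motion is the
optimal adversary there, and builds anytime algorithms from positive solutions
of the Kolmogorov backward equation. With the NormalHedge potential he bounds the
regret to the top $\epsilon$ fraction of the actions by
\begin{equation}\label{eq:NH}
\sqrt{(t+1)\bigl(\ln(t+1)+2\ln(1/\epsilon)\bigr)} .
\end{equation}

How far can the term $\ln(t+1)$ be reduced? If the exceptional set of actions may
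change with $t$, then it can be removed at the cost of a constant
factor~\cite{CV,Negrea,HLP}. Such a bound says little about any one action,
because every action may be exceptional infinitely often. Against Brownian motion
a positive potential gives more. By Ville's inequality, all but an $\epsilon$
fraction of the actions obey~(\ref{eq:NH}) \emph{along their entire paths}. We ask
which guarantees of this stronger kind hold against every adversary.

\begin{definition}[Enforceable boundary]
A \emph{boundary} is a non-decreasing function $\psi:[1,\infty)\to[4,\infty)$.
Action $\omega$ \emph{crosses} $\psi$ at iteration $t$ if
$R_t(\omega)>\psi(t)\sqrt t$. The boundary is \emph{enforceable} if some learner
guarantees, for every sequence of gains, that almost every action crosses it only
finitely often.
\end{definition}

If the adversary gives the actions independent fair $\pm1$ gains, then the regrets
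are simple random walks. By the Kolmogorov--Erd\H{o}s test~\cite{Erdos} they almost
surely cross finitely often if and only if
\begin{equation}\label{eq:K}
\int_1^\infty \psi(t)\,e^{-\psi(t)^2/2}\,\frac{dt}{t}<\infty .
\end{equation}
Brownian motion obeys the same test. If this adversary were optimal,
then~(\ref{eq:K}) would characterize the enforceable boundaries. We show that it
does not, and we find the test that does.

\begin{theorem}\label{thm:test}
Let $\psi$ be a boundary and let
\[
J(\psi)=\int_1^\infty \frac{\psi(t)^2}{\ln\psi(t)}\,e^{-\psi(t)^2/2}\,\frac{dt}{t}.
\]
\begin{enumerate}
\item[(a)] If $J(\psi)<\infty$, then $\psi$ is enforceable. Moreover, the learner
can make the mass of the actions that cross after iteration $T$ tend to $0$ as
$T\to\infty$, uniformly over the sequences of gains.
\item[(b)] If $J(\psi)=\infty$ and the actions are divisible, then for every
learner there is a sequence of gains on which almost every action crosses $\psi$
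infinitely often.
\end{enumerate}
\end{theorem}

The two integrands differ by the factor $\psi/\ln\psi$, for the following informal
reason. Take a constant boundary $\psi=a$. If the learner loses $\sqrt t/a$ at
time $t$, then the mass that is about to cross grows by a constant factor. So
$\sqrt t/a$ is roughly all that the learner can risk. The adversary moves a large
set of actions together, in a fair gamble. With probability about $1/a$ the gamble
multiplies by $a$ the mass that will cross near time $a^2t$. To cancel this, the
learner would have to win much more than $\sqrt t$, and it cannot afford the
stake. The adversary then lets the gamble succeed. It gains a factor $a$ once in
every $2\ln a$ units of $\ln t$.

Section~\ref{sec:adversary} turns this into a proof. The matching learner is given
in Section~\ref{sec:learner}. It allots a budget of crossings to each window
$[t,a^2t)$, and divides its potential by the unspent fraction of that budget.

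\section{Related work}

Regret to a top fraction of the actions was introduced by Chaudhuri, Freund and
Hsu~\cite{CFH}. Bounds of order $\sqrt{t\ln(1/\epsilon)}$ that hold for all $t$ and
$\epsilon$ appear in~\cite{CV,Negrea,HLP,ZCP}, and a lower bound of that order
appears in~\cite{Negrea}. A second-order bound for NormalHedge is proved
in~\cite{FHPQW}. The optimal anytime regret is known for two actions~\cite{HLPR}.
For many actions, Cai et al.\ recently matched the fixed-horizon leading constant
(see the account in~\cite{CD}). These results control the distribution of the
regret at each time. They do not control the set of actions that ever cross.

The question for almost every action goes back to Lehrer~\cite{Lehrer}, who
obtained sublinear regret. The closest quantitative tools are the mixtures over
learning rates of Chernov and Vovk~\cite{CV} and of Koolen and van Erven~\cite{KvE}.
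Stopping such a mixture separately for each action gives the order
$\sqrt{t\ln\ln t}$. As the increments of the regret range over $[-2,2]$, this
loses a factor of two in the leading term. To our knowledge no lower bound
beyond~(\ref{eq:K}) was known.

Game-theoretic forms of the test~(\ref{eq:K}) are given by Sasai, Miyabe and
Takemura~\cite{SMT} and by Balsubramani~\cite{Bal}. They concern a player who bets
on a single path, and they lead to the classical integral.

We borrow several tools. Mixtures of exponential martingales, and their use for
boundary crossing, follow Robbins and Siegmund~\cite{RS}. Our mixing density
$d\eta/\eta^2$ is the one that produces the hypergeometric potential
of~\cite{HLPR,HLP,ZCP}. Normalizing the weights by a shift is the device
of~\cite{AB,Negrea}, and the resulting score is an optimized certainty
equivalent~\cite{BT}. Using a common fair coin to make the learner's gain a
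martingale is standard, see~\cite{GPS}. The new ingredients are the budgeted
potential and the chain of gambles.

\section{Main results}

Write
\[
f(a)=\frac{a^2}{\ln a}\,e^{-a^2/2},
\]
which is decreasing for $a\ge4$.

\begin{enumerate}
\item {\bf The integral test.} This is Theorem~\ref{thm:test}. Let $\ln_k$ be the
$k$-fold logarithm, and let the actions be divisible. The theorem gives the
following table, where $\psi$ is specified for large $t$.
\begin{center}
\begin{tabular}{l|c|c}
$\psi(t)^2$ & confines a random walk & is enforceable\\ \hline
$2\ln_2t+\gamma\ln_3t$ & iff $\gamma>3$ & iff $\gamma>4$\\
$2\ln_2t+4\ln_3t+\gamma\ln_4t$ & for all $\gamma$ & iff $\gamma>0$
\end{tabular}
\end{center}
In particular, a learner can guarantee $\limsup_t R_t/\sqrt{2t\ln\ln t}\le1$ for
almost every action, and the constant $1$ is optimal.

\item {\bf The min/max crossing mass.} Define
\[
V(a,T)=\inf_{\text{learner}}\ \sup_{\text{gains}}\
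\mu\{\omega: R_t(\omega)>a\sqrt t\text{ for some }t\le T\}.
\]
\begin{theorem}\label{thm:mass}
There are absolute constants $a_*$ and $C$ such that, for divisible actions,
$a\ge a_*$ and $\ln T\ge a^2$,
\[
C^{-1}\min\{1,f(a)\ln T\}\le V(a,T)\le C\min\{1,f(a)\ln T\}.
\]
\end{theorem}
For simple random walks this mass is $O(ae^{-a^2/2}\ln T)$.\footnote{On each
interval $[s,4s]$, apply Ville's inequality to the average of
$e^{\eta R_t-\eta^2t/2}$ over $\eta\in[a/(2\sqrt s),2a/\sqrt s]$. At a crossing this
average is at least $e^{(a^2-1)/2}/(3a)$.} So when $f(a)\ln T\le1$, the best
adversary beats them by a factor of order at least $a/\ln a$.

\item {\bf A limit on anytime potentials.} There is a positive solution of the
backward equation, with all of its $R$-derivatives positive, that is bounded along
almost every Brownian path. Against any learner, the adversary can make it
unbounded along the path of almost every action (Corollary~\ref{cor:pot}).
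\end{enumerate}

The upper bounds hold for every probability space of actions. All the results
concern the unrestricted game of Figure~\ref{fig:game}, and the proofs use no
result of~\cite{Freund}.

\section{Preliminaries}

{\bf Divisibility:} The actions are \emph{divisible} if $\mu$ has no atoms. By
Sierpi\'nski's theorem, every measurable set can then be split in any given
proportion.

\medskip\noindent
{\bf Hoeffding's lemma:} If $Y$ has mean zero and takes values in an interval of
length $2$, then $\E e^{\eta Y}\le e^{\eta^2/2}$ for every real $\eta$.

\medskip\noindent
{\bf Ville's inequality:} A non-negative supermartingale that starts at $1$ ever
reaches the level $x$ with probability at most $1/x$.

\medskip\noindent
{\bf Notation:} We write $x_+=\max(x,0)$. The constants implied by $O(\cdot)$ are
absolute unless we say otherwise. We do not optimize them.

\section{A strategy for the learner}\label{sec:learner}

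In this section $\E$ applied to a function of the action is its integral with
respect to $\mu$.

\subsection{Shifted scores}

The usual score of a potential $\phi$ is $\E\,\phi(R)$. We use
$c+\E\,\phi(R-c)$ instead, where the shift $c$ may change in every iteration. This
lets the learner work with steps of size $1$, although the regret can move by $2$.
Our potentials also depend on the action, and we suppress that argument.

\begin{lemma}\label{lem:step}
Let $u,v:\Omega\times\reals\to\reals$ be measurable, and bounded whenever the
second argument is bounded. Suppose that, for every action, $v$ is convex, is
constant on $(-\infty,0]$, has slope tending to $\infty$, and satisfies
\begin{equation}\label{eq:chord}
\frac{1+y}{2}\,v(x+1)+\frac{1-y}{2}\,v(x-1)\le u(x+y)\qquad\text{for all }x,y\in\reals .
\end{equation}
Let $R:\Omega\to\reals$ be bounded and measurable. Then there is a number $d$ for which
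\[
p=\tfrac12\bigl(v(R-d+1)-v(R-d-1)\bigr)
\]
is a probability density. For every gain function $g$ and every $c$, the new
regret $R'=R+g-\E[pg]$ satisfies
\[
c'+\E\,v(R'-c')\le c+\E\,u(R-c),\qquad\text{where }c'=d-\E[pg].
\]
\end{lemma}

\begin{proof}
The function $v$ is non-decreasing, so $p\ge0$. The mean $\E p$ is continuous in
$d$, vanishes for large $d$, and tends to $\infty$ as $d\to-\infty$. Choose $d$
with $\E p=1$, and let $\bar v=\frac12(v(R-d+1)+v(R-d-1))$.

We have $R'-c'=R-d+g$, and convexity gives $v(R-d+g)\le\bar v+gp$. Hence
\[
c'+\E\,v(R'-c')\le d+\E\bar v=c+\E[\bar v+(d-c)p]\le c+\E\,u(R-c).
\]
The last step is~(\ref{eq:chord}) with $x=R-d$ and $y=d-c$.
\end{proof}

\begin{lemma}\label{lem:cosh}
For $\eta>0$ let $e_\eta(t,x)=\cosh(\eta x_+)e^{-\eta^2t/2}$. Then
$u=e_\eta(t-1,\cdot)$ and $v=e_\eta(t,\cdot)$ satisfy~(\ref{eq:chord}).
\end{lemma}

\begin{proof}
If $|y|\ge1$, then by convexity the left side of~(\ref{eq:chord}) is at most
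$v(x+y)\le u(x+y)$. If $|y|<1$, then it is the mean of $v(x+y+Y)$, where $Y$ has
mean zero and takes two values at distance $2$. We have
\[
\cosh\bigl(\eta(x+y+Y)_+\bigr)\le\cosh\bigl(\eta((x+y)_++Y)\bigr).
\]
By Hoeffding's lemma for $\pm\eta$, the right side has mean at most
$e^{\eta^2/2}\cosh(\eta(x+y)_+)$.
\end{proof}

Inequality~(\ref{eq:chord}) is preserved by non-negative mixtures, and by adding
the same constant to $u$ and $v$.

\subsection{Windows and budgets}

Let $a_0\ge4$ and $a_k\le a_{k+1}\le a_k+1$ for all $k$. Set $T_0=1$ and
$T_{k+1}=a_k^2T_k$. \emph{Window $k$} consists of the iterations in $[T_k,T_{k+1})$.

\begin{theorem}\label{thm:upper}
There is a learner such that, for every sequence of gains and every $k$,
\[
\mu\{\omega:R_t(\omega)>a_k\sqrt t\text{ for some $t$ in window }k\}
<m_k\doteq4e^7a_k^2e^{-a_k^2/2}.
\]
\end{theorem}

\begin{proof}
{\bf The potential.} Let $\pi_k$ be the measure $d\eta/(a_k\eta^2)$ on
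$[T_k^{-1/2},2a_kT_k^{-1/2}]$, and let $w_k$ be its total mass. Then
\[
w_k\le\sqrt{T_k}/a_k,\qquad \int\eta^2\,d\pi_k\le2/\sqrt{T_k}.
\]
Put $F_k(t,x)=\int e_\eta(t,x)\,d\pi_k(\eta)$. During window $k$, let $A$ be the set
of actions that have not yet crossed $a_k$ in this window. Let
$\kappa=1-\mu(\Omega\setminus A)/m_k$ be the unspent fraction of the budget. The
potential is
\begin{equation}\label{eq:pot}
\phi(t,x)=\frac{\mathbf 1_A}{\kappa}\,F_k(t,x)-\sum_{j\le k}w_j
+\sum_{j>k}\bigl(F_j(t,x)-w_j\bigr).
\end{equation}
The series converges locally uniformly. Indeed, all the $\pi_j$ live on
$(0,2a_0]$, where $(e_\eta(t,x)-1)/\eta^2$ is bounded for bounded $t$ and $x$, and
$\sum_jT_j^{-1/2}<\infty$. We maintain the invariant
\begin{equation}\label{eq:inv}
\kappa>0,\qquad\text{and}\qquad c+\E\,\phi(t,R_t-c)\le0\ \text{ for some }c .
\end{equation}
Its first half is the claim of the theorem. It holds at $t=0$ with $k=0$,
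$A=\Omega$ and $c=0$.

\medskip\noindent
{\bf The two sums.} We first show that, for $t$ in window $k$,
\begin{equation}\label{eq:floor}
\phi(t,x)\ge\frac{\mathbf 1_A}{\kappa}\,F_k(t,x)-\frac{5\sqrt t}{a_k}.
\end{equation}
The numbers $\sqrt{T_j}/a_j$ grow by the factors $a_j^2/a_{j+1}\ge3$, so
$\sum_{j\le k}w_j\le\frac32\sqrt t/a_k$. For $j>k$ we have
$w_j-F_j\le\int(1-e^{-\eta^2t/2})\,d\pi_j$. For $j=k+1$ this is at most
\[
\frac1{a_k}\int_0^\infty\frac{1-e^{-\eta^2t/2}}{\eta^2}\,d\eta=\frac{\sqrt{\pi t/2}}{a_k}.
\]
For $j\ge k+2$ it is at most $t/\sqrt{T_j}\le\sqrt t\,a_k^{-(j-k-1)}$, and these
terms sum to at most $\frac43\sqrt t/a_k$. As
$\frac32+\sqrt{\pi/2}+\frac43<5$, we obtain~(\ref{eq:floor}).

\medskip\noindent
{\bf Playing an iteration.} In iteration $t$ the learner plays the density of
Lemma~\ref{lem:step} for $u=\phi(t-1,\cdot)$, $v=\phi(t,\cdot)$ and $R=R_{t-1}$.
Both potentials are taken with the current $k$, $A$ and $\kappa$. By
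Lemmas~\ref{lem:step} and~\ref{lem:cosh}, the invariant then holds at time $t$ for
some $c$, before $A$ is updated.

\medskip\noindent
{\bf Removing the actions that cross.} Write $a=a_k$ and
$B=\{\omega\in A:R_t(\omega)>a\sqrt t\}$. We may assume $\mu(B)>0$. Let
\[
U=\E[\mathbf 1_AF_k(t,R_t-c)],\qquad U_B=\E[\mathbf 1_BF_k(t,R_t-c)],\qquad
Z=\frac{5\sqrt t}{a}-c .
\]
By~(\ref{eq:inv}) and~(\ref{eq:floor}), $0<U/\kappa\le Z$. On $B$ we have
$R_t-c>(a-5/a)\sqrt t+Z$. The interval $a\le\eta\sqrt t\le a+1$ lies in the support
of $\pi_k$. For such $\eta$, on $B$,
\[
\eta(R_t-c)-\frac{\eta^2t}{2}
\ge\frac{a^2}{2}-\frac{(\eta\sqrt t-a)^2}{2}-\frac{5\eta\sqrt t}{a}+\eta Z
\ge\frac{a^2}{2}-7+\eta Z .
\]
Using $\cosh x\ge e^x/2$ and $e^{\eta Z}\ge\eta Z$, we find that on $B$
\[
F_k(t,R_t-c)\ge\frac{e^{a^2/2-7}}{2a}\,Z\ln\Bigl(1+\frac1a\Bigr)>\frac{Z}{m_k}
\ge\frac{U}{\kappa m_k}.
\]
The new value of $\kappa$ is $\kappa'=\kappa-\mu(B)/m_k$. Integrating over $B$ gives
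\[
0\le U-U_B<U\kappa'/\kappa .
\]
Hence $\kappa'>0$ and $(U-U_B)/\kappa'\le U/\kappa$. So~(\ref{eq:inv}) survives the
removal of $B$ from $A$, with the same $c$.

\medskip\noindent
{\bf Changing windows.} After the last iteration of a window we increase $k$ and
reset $A=\Omega$ and $\kappa=1$. The only effect on~(\ref{eq:pot}) is to delete its
non-negative first term. So the invariant is preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(a)]
Take $a_0=\psi(1)$ and $a_{k+1}=\min\{\psi(T_{k+1}),a_k+1\}$. Then $a_k\le\psi(t)$ in
window $k$. The indices with $a_{k+1}=a_k+1$ contribute a finite amount to
$\sum_km_{k+1}$, because their values $a_{k+1}$ are at least $1$ apart. For every
other index $a_{k+1}=\psi(T_{k+1})$, and so
\[
\int_{T_k}^{T_{k+1}}f(\psi(t))\,\frac{dt}{t}\ge2f(a_{k+1})\ln a_k
\ge a_{k+1}^2e^{-a_{k+1}^2/2}.
\]
Thus $\sum_km_k<\infty$. The mass that crosses $\psi$ from time $T_K$ on is at most
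$\sum_{k\ge K}m_k$, which proves both claims.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mass}]
Take $a_k=a$ for all $k$. At most $1+\ln T/(2\ln a)\le\ln T/\ln a$ windows meet $[1,T]$.
\end{proof}

\section{A strategy for the adversary}\label{sec:adversary}

Both lower bounds follow from the next theorem.

\begin{theorem}\label{thm:lower}
There are absolute constants $a_*\ge4$ and $\delta\in(0,1)$ with the following
property. Let the actions be divisible, and let $a\ge a_*$. Suppose that $T'\ge0$
iterations have been played, and let $T\ge\max\{e^{a^2},(T')^4\}$. For every learner
and every set $A$ of positive mass, the adversary can continue so that at least a
fraction $\delta\min\{1,f(a)\ln T\}$ of $A$ crosses the constant boundary $a$ during
$(T',T]$.
\end{theorem}

Throughout the proof, $a$ is larger than a suitable absolute constant, and mass
refers to $\nu=\mu(\,\cdot\mid A)$. Actions outside $A$ always get gain $0$. From
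now on $X_t$ is an action's gain since iteration $T'$, and $M_t$ is $2T'$ plus the
learner's gain since iteration $T'$. Thus $R_t\ge X_t-M_t$.

\subsection{Stages and groups}

Let $n_j=64^j$. \emph{Stage $j$} consists of the iterations in $(n_j,n_{j+1}]$. Let
$k_0$ be the least integer with $n_{k_0}\ge\sqrt T$. All gains are zero until time
$n_{k_0}$. As $8^{k_0}\ge T^{1/4}$,
\begin{equation}\label{eq:start}
M_{n_{k_0}}\le2\cdot8^{k_0},\qquad 8^{k_0}\ge e^{a^2/4}.
\end{equation}
Let $\eta_j=a8^{-j}/4$. By~(\ref{eq:start}), $\eta_j$ and $8^{-j}$ are as small as we
wish for $j\ge k_0$. Let $L$ be the integer with $8^{L+1}\le a<8^{L+2}$, so that
\begin{equation}\label{eq:L}
2\le8^j\eta_{j+L}<16 .
\end{equation}

A \emph{group} is a set $G\subseteq A$ with a creation time $n_k$ and a \emph{due
stage} $j\ge k+L$. It is alive from its creation to the end of stage $j$, unless
the adversary dissolves it earlier. Live groups are always disjoint. A \emph{cell}
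is a maximal set of actions that have had the same gains since $T'$ and the same
group memberships. There will be countably many cells. From time $n_{k_0}$ on,
every iteration has the form shown in Figure~\ref{fig:adv}.

\begin{figure}[ht]
\framebox{\begin{minipage}{6.2in}
\begin{enumerate}
\item Choose a \emph{bias} $\rho_t\in[0,1]$ for each live group.
\item Split each cell of the group into two parts, of relative masses
$(1\pm\rho_t)/2$, and label them $x_t=\pm1$. Actions in no live group get $x_t=0$.
\item Choose one sign $\xi_t\in\{-1,1\}$ and play $g_t=\xi_tx_t$.
\end{enumerate}
\end{minipage}}
\caption{One iteration of the adversary. The labels are fixed before the sign.\label{fig:adv}}
\end{figure}

Fix any resulting play, and draw an action from a group according to $\nu$. While
the group is alive, the gains of this action are independent $\pm1$ variables with
means $\beta_t=\xi_t\rho_t$.

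The learner's gain in iteration $t$ is $\xi_t\int x_t\,dP_t$. An iteration is
\emph{quiet} if all biases are zero and $\xi_t$ is chosen to make this gain at most
zero. So $M_t$ does not increase in quiet iterations.

For a group with creation time $n_k$ and due stage $j$, let $\avg{\cdot}$ denote
the uniform average over $\eta\in[\eta_j,2\eta_j]$. Define
\[
h_t(\eta)=\prod_{n_k<s\le t}(1+\beta_s\tanh\eta),\qquad H_t=\avg{h_t(\eta)} .
\]
The \emph{strength} of the group is $\nu(G)H_t$. The group is \emph{tame} if, with
the sums taken over its life so far,
\[
\eta_j\Bigl|\sum_s\beta_s\Bigr|\le a\qquad\text{and}\qquad\eta_j^2\sum_s\beta_s^2\le a .
\]
Neither strength nor tameness changes while the group's bias is zero.

The next lemma says that a group crosses in proportion to its strength, and that a
loss of $z/\eta_j$ for the learner multiplies the crossing mass by $e^z$. Its proof
is a change of measure, given in Appendix~\ref{app:cross}.

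\begin{lemma}\label{lem:cross}
For every $C_1>0$ there is a $c_1>0$ such that the following holds for large $a$.
Let $G$ have creation time $n_k$ and due stage $j$. Suppose that $G$ is tame and
has strength $W$ at time $n_j$, that it stays alive through stage $j$, and that this
stage is quiet. Suppose also that for some $z\in[0,2a]$,
\[
X_{n_k}-M_{n_j}\ge-C_18^k+z/\eta_j\quad\text{on }G .
\]
Then members of $G$ of mass at least $c_1We^z\,ae^{-a^2/2}$ cross during stage $j$.
\end{lemma}

\subsection{The gamble}

A \emph{gamble} starts at a time $n_k$ and has a parameter $b\in[1,a]$. It creates
groups $G_0,G_1,\ldots$, where $G_l$ has mass $2^{-l-3}$ and is due at stage $k+L+l$.
Their total mass is $1/4$. Older groups have bias zero throughout. For $t$ in stage
$j$ let $\theta_t=8^{-j}$, and put
\[
S_t=\prod_{n_k<s\le t}(1+\theta_s\xi_s),\qquad Q_t=\sum_{n_k<s\le t}\theta_s^2 .
\]
Note that $Q_{n_{k+l}}=63\,l$.

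The group $G_l$ has bias zero until time $n_{k+l}$. After that its bias is
\[
\rho_t=\theta_t\,\frac{\avg{h_{t-1}(\eta)}}{\avg{h_{t-1}(\eta)\tanh\eta}} .
\]
Since $\tanh\eta\ge\eta/2$ in this range, (\ref{eq:L}) gives
$\rho_t\le2\theta_t/\eta_{k+L+l}\le1$. So the bias is legal. It is chosen so that
$H_t=H_{t-1}(1+\theta_t\xi_t)$.

The gamble ends at the first time $\tau\ge n_k$ at which
\[
S_\tau\ge a/b\qquad\text{or}\qquad\ln S_\tau\notin\bigl(Q_\tau/4-3,\;Q_\tau+3\bigr).
\]
It is \emph{won} if $S_\tau\ge a/b$. Its \emph{length} $i$ is the least integer
$i\ge1$ with $\tau\le n_{k+i}$.

\begin{lemma}\label{lem:gamble}
For every sequence of signs the following hold.
\begin{enumerate}
\item {\bf Length:} $i\le L$.
\item {\bf Drift:} If $l\ge i$, then $G_l$ has bias zero throughout. For every $l$,
with $j=k+L+l$, we have $\eta_j|\sum_s\beta_s|=O(i)$ and $\eta_j^2\sum_s\beta_s^2=O(i)$
at time $\tau$. In particular $G_l$ is tame.
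\item {\bf Strength:} If the gamble is won, then $G_l$ has strength at least
$(a/b)e^{-7-64l}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Before time $\tau$ we have $Q_t/4-3<\ln S_t<\min\{\ln(a/b),Q_t+3\}$. A single
iteration changes $\ln S_t$ and $Q_t$ by as little as we wish. Hence $\tau$ is
bounded, and for $t\le\tau$,
\begin{equation}\label{eq:cone}
-4\le\ln S_t\le Q_t+4,\qquad S_t\le2a/b,\qquad Q_t\le4\ln a+13 .
\end{equation}
As $63(i-1)\le Q_\tau$ and $L>\ln a/\ln8-2$, the first claim follows.

For the group $G_l$ we have $H_\tau=S_\tau/S_{\min(\tau,n_{k+l})}$. If the gamble is
won, this is at least $(a/b)e^{-63l-4}$. Multiplying by $2^{-l-3}$ gives the third
claim.

For the second claim, $\rho_t\le2\theta_t/\eta_j$ gives
$\eta_j^2\sum\beta_s^2\le4Q_\tau$. By continuity, $H_\tau=h_\tau(\eta)$ for some
$\eta\in[\eta_j,2\eta_j]$. We use $|\ln(1+x)-x|\le x^2$ for $|x|\le\frac12$, together
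with~(\ref{eq:cone}), to get
\[
\Bigl|\sum_s\beta_s\Bigr|\tanh\eta\le|\ln H_\tau|+4\eta_j^2\sum_s\beta_s^2\le17Q_\tau+8 .
\]
Finally, $\tanh\eta\ge\eta_j/2$ and $Q_\tau\le63i$, and $i=O(\ln a)$ gives tameness.
\end{proof}

The next lemma is the learner's dilemma. Either it risks a large loss, or it wins
too little to offset a gamble that is won.

\begin{lemma}\label{lem:dilemma}
There is an absolute constant $C_2$ with the following property. Let
$\Delta=M_\tau-M_{n_k}$. For every learner, some sequence of signs leads to one of
two outcomes.
\begin{enumerate}
\item {\bf Success:} the gamble is won and $\Delta\le C_28^k$.
\item {\bf Collapse:} $b<a$ and $\Delta\le-(b+65i)/\eta_{k+i}$, where $i$ is the length.
\end{enumerate}
\end{lemma}

\begin{proof}
If $b=a$, then $\tau=n_k$ and $\Delta=0$, which is a success. So let $b<a$, and
suppose that no sequence gives a collapse.

Fix the labels for each history of signs, and let the signs be independent and
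fair under $\Prob$. Both $x_t$ and $P_t$ are determined by the earlier signs. So
$M_t$ is a martingale and $\E\Delta=0$. The process $S_t$ is a martingale too. The
length can equal $i$ only if $\ln S_{n_{k+i-1}}>63(i-1)/4-3$. By Markov's inequality
this has probability at most $e^{3-15(i-1)}$. As there is no collapse,
\begin{equation}\label{eq:stake}
\E\Delta_+=\E(-\Delta)_+\le\sum_{i\ge1}e^{3-15(i-1)}\,(b+65i)\,\frac{4\cdot8^{k+i}}{a}
=O\Bigl(\frac{b\,8^k}{a}\Bigr).
\end{equation}

Next we bound the probability of winning from below. Under $\tilde\Prob$, let the
signs be independent with means $\theta_t$. Up to time $\tau$, the density of
$\tilde\Prob$ with respect to $\Prob$ is $S_\tau$. We have
\[
\tilde\E(1+\theta_t\xi_t)^{-1/2}=\frac{\sqrt{1+\theta_t}+\sqrt{1-\theta_t}}{2}\le e^{-\theta_t^2/8},
\qquad
\tilde\E(1+\theta_t\xi_t)\le e^{\theta_t^2}.
\]
So $S_t^{-1/2}e^{Q_t/8}$ and $S_te^{-Q_t}$ are supermartingales under $\tilde\Prob$.
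By Ville's inequality, $\ln S_t$ ever leaves $(Q_t/4-3,Q_t+3)$ with
$\tilde\Prob$-probability at most $e^{-3/2}+e^{-3}<\frac12$. Hence the gamble is won
with $\tilde\Prob$-probability at least $\frac12$. Since $S_\tau\le2a/b$, it is won
with $\Prob$-probability at least $b/(4a)$. By~(\ref{eq:stake}), some winning
sequence has $\Delta_+=O(8^k)$.
\end{proof}

\subsection{Chaining the gambles}

A collapse is useful only if strong groups are waiting to cross. These groups come
from an earlier gamble. The parameter $b$ will measure how far their strengths fall
short of $a$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The adversary plays a sequence of \emph{attempts}. An attempt is a gamble followed
by quiet iterations. It ends with the due stage of one group. The members of that
group that cross in this stage are the \emph{harvest} of the attempt. If the
harvests ever have total mass above $1/4$, we are done and the adversary stops.

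Each attempt starts at a time $n_k$ with a parameter $b\in[1,a]$, and the following
hold at its start. The absolute constant $C_1$ is chosen below.
\begin{enumerate}
\item[(I)] $M_{n_k}\le2\cdot8^k$, and the live groups have total mass at most $1/4$.
\item[(II)] If $b<a$, then for every $r\ge1$ there is a live tame group that is due
at stage $k+r$ and has strength at least $ae^{-b-64r}$. If $n_{k^*}$ is its creation
time, then $X_{n_{k^*}}-M_{n_k}\ge-C_18^{k^*}$ on the group.
\end{enumerate}
By~(\ref{eq:start}), these hold initially with $k=k_0$ and $b=a$.

\medskip\noindent
{\bf Choosing the new groups.} We claim that $\int|X_{n_k}|\,d\nu=O(8^k)$. Write
$X_t=\sum_s(g_s-\beta_s)+\sum_s\beta_s$, where $\beta_s(\omega)$ is the mean gain of
the live group containing $\omega$, or $0$ if there is none. The first sum has
orthogonal increments of variance at most $1$. So its $L^1(\nu)$ norm at time $n_k$
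is at most $8^k$.

For the second sum, consider an earlier gamble that started at $n_{k'}$ and had
length $i$. By Lemma~\ref{lem:gamble} and~(\ref{eq:L}), its groups contribute at most
\[
\sum_{l<i}2^{-l-3}\,O(i)\,8^{k'+l}=O(i\,4^i8^{k'})=O(8^{k'+i})
\]
to the norm. The exponents $k'+i$ of the earlier gambles are distinct and at most
$k$. This proves the claim.

By Markov's inequality, there is an absolute constant $C_0$ with
$\nu\{X_{n_k}<-C_08^k\}\le1/4$. Remove this set, the live groups and the earlier
harvests. Mass at least $1/4$ remains, and we form the new groups from it. As a
result, the harvests of different attempts are disjoint.

Set $C_1=C_0+C_2+2$, let $c_1$ be given by Lemma~\ref{lem:cross}, and write
$m=a^2e^{-a^2/2}$. The adversary now plays the gamble with parameter $b$, using the
signs given by Lemma~\ref{lem:dilemma}.

\medskip\noindent
{\bf After a success.} The adversary dissolves the old groups and plays quietly to
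the end of stage $k+L$. This whole stage is quiet because $i\le L$. From time
$\tau$ on we have $M_t\le(2+C_2)8^k$, and so $X_{n_k}-M_t\ge-C_18^k$ on the new
groups. We apply Lemmas~\ref{lem:gamble} and~\ref{lem:cross} to $G_0$, with $z=0$.
The harvest has mass at least $c_1e^{-7}m/b$.

The next attempt has
\[
k_{\rm new}=k+L+1,\qquad b_{\rm new}=\ln b+71 .
\]
Condition (I) holds because $2+C_2\le8^L$. The group due at stage $k_{\rm new}+r$ is
$G_{r+1}$, which is tame and has strength at least $(a/b)e^{-71-64r}$. So (II)
holds.

\medskip\noindent
{\bf After a collapse of length $i$.} The adversary dissolves the new groups and
plays quietly to the end of stage $k+i$. Since $b<a$, condition (II) supplies an old
group that is due at this stage. Lemma~\ref{lem:cross} applies to it with
$z=b+65i\le2a$. The harvest has mass at least $c_1e^im\ge c_1im$.

The next attempt has
\[
k_{\rm new}=k+i+1,\qquad b_{\rm new}=\min\{a,\;b+128i\}.
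\]
Conditions (I) and (II) hold because $M_{n_{k_{\rm new}}}\le M_{n_k}$, the remaining
old groups have kept their strengths and tameness, and $64(i+1)\le128i$.

\medskip\noindent
{\bf Counting.} An attempt lasts at most $L+1$ stages, so it increases $\ln t$ by at
most $2\ln a$. Also $\ln n_{k_0}\le\frac12\ln T+\ln64$. Hence
$N=\lfloor\ln T/(5\ln a)\rfloor$ attempts fit before time $T$.

Let $N_1$ be the number of successes with $b\le80$, and $N_2$ the number of other
successes. Let $I$ be the sum of the lengths of the collapses. A success of the
first kind raises $b$ by at most $75$. A success of the second kind lowers it by at
least $1$. A collapse of length $i$ raises it by at most $128i$. Since $b$ starts at
$a$ and stays positive, $N_2\le a+75N_1+128I$. Therefore
\[
N\le N_1+N_2+I\le a+129(N_1+I).
\]
As $\ln T\ge a^2$, we have $N-a\ge\ln T/(10\ln a)$. So the harvests have total mass
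at least
\[
\frac{c_1e^{-7}}{80}\,m\,(N_1+I)\ge\frac{c_1e^{-7}}{80\cdot1290}\,f(a)\ln T .
\]
The adversary plays zero gains in any iterations that remain.
\end{proof}

The lower bound in Theorem~\ref{thm:mass} is the case $T'=0$, $A=\Omega$.

\begin{proof}[Proof of Theorem~\ref{thm:test}(b)]
Replacing $\psi$ by $\max\{\psi,a_*\}$ keeps $J(\psi)$ infinite, so we assume
$\psi\ge a_*$. Let $t_n=\exp(4^n)$ and $\psi_n=\psi(t_n)$. Since
\[
\int_{t_n}^{t_{n+1}}f(\psi(t))\,\frac{dt}{t}\le3\cdot4^nf(\psi_n),
\]
the series $\sum_n4^nf(\psi_n)$ diverges. Its terms with $\psi_n>2^n$ have a finite
sum. Put $\delta_n=0$ for those $n$, and $\delta_n=\delta\min\{1,4^nf(\psi_n)\}$ for
the others. Then $\sum_n\delta_n=\infty$.

When $\delta_n>0$, Theorem~\ref{thm:lower} applies with $T'=\lfloor t_{n-1}\rfloor$,
$T=t_n$ and $a=\psi_n$. So during $(t_{n-1},t_n]$ the adversary can make a fraction
$\delta_n$ of any given set cross $\psi_n$, and hence cross $\psi$.

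The adversary plays in phases $r=1,2,\ldots$, each made of consecutive intervals
$(t_{n-1},t_n]$. In every interval it targets the set of actions that have not yet
crossed in the current phase. The mass of this set shrinks at least by the factor
$1-\delta_n$, so it eventually falls below $2^{-r}$. Then the phase ends. By the
Borel--Cantelli lemma, almost every action crosses in all but finitely many phases.
\end{proof}

The proof is unchanged if the learner sees the labels $x_t$ before it moves, and
may then choose any $\hat x_t\in[-1,1]$ and gain $\xi_t\hat x_t$. So
Theorems~\ref{thm:test} and~\ref{thm:mass} also hold for predicting a $\pm1$ sequence
from expert advice in $[-1,1]$ under the absolute loss.

\section{Anytime potential functions}

The anytime potentials of~\cite{Freund} are derived from the backward equation
$\partial_t\phi+\frac12\partial_R^2\phi=0$. A positive solution is a supermartingale
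along Brownian motion, so it is bounded on almost every Brownian path. In the game
of Figure~\ref{fig:game}, no learner can reproduce this for all such solutions,
whatever weights it uses.

\begin{corollary}\label{cor:pot}
Let
\[
\phi(t,R)=\frac14\int_0^{e^{-e}}
\frac{e^{\eta R-\eta^2t/2}}{\eta\,\ln(1/\eta)\,(\ln_2(1/\eta))^{5/4}}\,d\eta .
\]
This function solves the backward equation and has $\phi(0,0)=1$. It is strictly
positive, and so are all of its derivatives in $R$. If the actions are divisible,
then for every learner there is a sequence of gains on which
$\sup_t\phi(t,R_t(\omega))=\infty$ for almost every $\omega$.
\end{corollary}

\begin{proof}
The substitution $v=\ln_2(1/\eta)$ gives $\phi(0,0)=1$. The other properties of
$\phi$ follow by differentiating under the integral. Let
$\psi(t)^2=2\ln_2t+4\ln_3t$ for large $t$, so that $J(\psi)=\infty$. Suppose that $t$
is large and $R>\psi(t)\sqrt t$. The range $\psi\le\eta\sqrt t\le\psi+1$ contributes to
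$\phi(t,R)$ at least a constant multiple of
\[
\frac{e^{\psi^2/2}}{\psi\,\ln t\,(\ln_2t)^{5/4}}=\frac{(\ln_2t)^{3/4}}{\psi},
\]
which tends to infinity. Now apply Theorem~\ref{thm:test}(b).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and
stochastic bandits. COLT, 2009.
\bibitem{Bal} A. Balsubramani. The multiply iterated law of the iterated logarithm:
game-theoretic foundations of sequential detection boundaries. arXiv:2606.28324, 2026.
\bibitem{BT} A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures:
the optimized certainty equivalent. \emph{Mathematical Finance} 17, 2007.
\bibitem{CD} J. Calder and N. Drenska. On prediction from expert advice with more
than five experts. arXiv:2610.05186, 2026.
\bibitem{CFH} K. Chaudhuri, Y. Freund and D. Hsu. A parameter-free hedging algorithm.
NIPS, 2009.
\bibitem{CV} A. Chernov and V. Vovk. Prediction with advice of unknown number of
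experts. UAI, 2010. arXiv:1006.0475.
\bibitem{Erdos} P. Erd\H{o}s. On the law of the iterated logarithm.
\emph{Annals of Mathematics} 43, 1942.
\bibitem{Freund} Y. Freund. Optimal online learning using potential functions.
arXiv:2106.10717, 2021.
\bibitem{FHPQW} Y. Freund, N. Harvey, V. Portella, Y. Qi and Y.-X. Wang. A second
order regret bound for NormalHedge. arXiv:2602.08151, 2026.
\bibitem{FS} Y. Freund and R. Schapire. A decision-theoretic generalization of on-line
learning and an application to boosting. \emph{J. Comput. System Sci.} 55, 1997.
\bibitem{GPS} N. Gravin, Y. Peres and B. Sivan. Towards optimal algorithms for
prediction with expert advice. SODA, 2016.
\bibitem{HLPR} N. Harvey, C. Liaw, E. Perkins and S. Randhawa. Optimal anytime regret
with two experts. \emph{Mathematical Statistics and Learning} 6, 2023.
\bibitem{HLP} N. Harvey, C. Liaw and V. Portella. Continuous prediction with experts'
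advice. arXiv:2206.00236, 2022.
\bibitem{KvE} W. Koolen and T. van Erven. Second-order quantile methods for experts
and combinatorial games. COLT, 2015.
\bibitem{Lehrer} E. Lehrer. A wide range no-regret theorem.
\emph{Games and Economic Behavior} 42, 2003.
\bibitem{Negrea} J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona and D. Roy. Minimax
optimal quantile and semi-adversarial regret via root-logarithmic regularizers.
NeurIPS, 2021.
\bibitem{RS} H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener
process and sample sums. \emph{Annals of Mathematical Statistics} 41, 1970.
\bibitem{SMT} T. Sasai, K. Miyabe and A. Takemura.
Erd\H{o}s--Feller--Kolmogorov--Petrowsky law of the iterated logarithm for
self-normalized martingales: a game-theoretic approach. arXiv:1504.06398, 2015.
\bibitem{ZCP} Z. Zhang, A. Cutkosky and I. Paschalidis. PDE-based optimal strategy for
unconstrained online learning. ICML, 2022.
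\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:cross}}\label{app:cross}

Fix the play, and let $\Prob$ be $\nu$ conditioned on $G$. In this proof the implied
constants may depend on $C_1$. Put
\[
Y_t=X_t-X_{n_k},\qquad y=C_18^k-z/\eta_j .
\]
Since $a/\eta_j=4\cdot8^j$, we have $|y|=O(8^j)$. Stage $j$ is quiet, so
$R_t\ge Y_t-y$ on $G$ throughout that stage. Let $\sigma$ be the first $t\ge n_j$ with
$Y_t>a\sqrt t+y$, and let $D$ be the event $n_j<\sigma\le n_{j+1}$. Every action in $D$
crosses during stage $j$. Write $h=h_{n_j}$ and $H=\avg{h}$. It suffices to prove
\[
\Prob(D)\ge c_1He^zae^{-a^2/2}.
\]

\noindent
{\bf Tilting.} Fix $\eta\in[\eta_j,2\eta_j]$ and let $\lambda=\tanh\eta$. As
$j\ge k+L$, (\ref{eq:L}) gives $\eta8^k\le32$. Let $\Prob^\eta$ be obtained by tilting
each gain $g_s$ by $e^{\eta g_s}$. For $n_j\le t\le n_{j+1}$, its density on the gains
up to time $t$ is
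\begin{equation}\label{eq:density}
\frac{e^{\eta Y_t}}{\prod_{n_k<s\le t}(\cosh\eta+\beta_s\sinh\eta)}
=\frac{e^{\eta Y_t}}{h(\eta)\,(\cosh\eta)^{t-n_k}} .
\end{equation}
Under $\Prob^\eta$ the gains are independent, with means
$(\lambda+\beta_s)/(1+\lambda\beta_s)$. Such a mean differs from $\lambda+\beta_s$ by at
most $2(\lambda^2+\lambda\beta_s^2)$. Hence, for $n_j\le t\le n_{j+1}$,
\[
|\E^\eta Y_t-\eta t|\le(\eta-\lambda)t+\lambda n_k+\Bigl|\sum_s\beta_s\Bigr|
+2\lambda^2t+2\lambda\sum_s\beta_s^2 .
\]
The first term is $O(a^38^{-j})$, the second is $O(8^k)$ and the fourth is $O(a^2)$.
By tameness, the other two are $O(a/\eta_j)$. In view of~(\ref{eq:start}), the total
is $O(8^j)$. The standard deviation of $Y_t$ is also $O(8^j)$.

At $t=n_j$ we have $\eta t\le\frac12a\sqrt t$, and at $t=n_{j+1}$ we have
$\eta t\ge2a\sqrt t$. Both gaps are at least $a8^j/2$. For large $a$, Chebyshev's
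inequality therefore gives $\Prob^\eta(D)\ge\frac12$.

\medskip\noindent
{\bf Undoing the tilt.} Use~(\ref{eq:density}) at the stopping time $\sigma$, multiply
by $h(\eta)$ and average over $\eta$. This gives
\begin{equation}\label{eq:undo}
\frac H2\le\avg{h(\eta)\Prob^\eta(D)}
=\E\Bigl[\mathbf 1_D\avg{e^{\eta Y_\sigma}(\cosh\eta)^{-(\sigma-n_k)}}\Bigr].
\end{equation}
On $D$ we have $Y_\sigma\le a\sqrt\sigma+y+1$. Also $\eta y\le32C_1-z$ and
$\eta^2/2-\eta^4/12\le\ln\cosh\eta\le\eta^2/2$. Both $\sigma\eta^4$ and $n_k\eta^2$ are
$O(1)$. So on $D$,
\[
\eta Y_\sigma-(\sigma-n_k)\ln\cosh\eta
\le\frac{a^2}{2}-\frac{(\eta\sqrt\sigma-a)^2}{2}-z+O(1).
\]
Finally,
\[
\avg{e^{-(\eta\sqrt\sigma-a)^2/2}}\le\frac{\sqrt{2\pi}}{\eta_j\sqrt\sigma}
\le\frac{4\sqrt{2\pi}}{a}.
\]
Substituting into~(\ref{eq:undo}) gives $H\le O(1)\,\Prob(D)\,e^{a^2/2-z}/a$, as
required. \qed

\end{document}
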